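\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\linspan}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Linear Bound on the Length of Split Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We prove that, in fixed dimension, every inequality valid for the integer points of a rational polyhedron can be derived with $O(L)$ split cuts, where $L$ is the input length. This is optimal from dimension three on. In dimension $n$, at most $(2n)^{O(n)}L\log L$ cuts suffice, and for polytopes they can be found in time $(2n)^{O(n)}L^{O(1)}$. For mixed-integer programs with a fixed number $p\ge2$ of integer variables, closing all but an $\eps$ fraction of the gap takes $\Theta(\log L+\log(1/\eps))$ split cuts in the worst case.
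\end{abstract}
\maketitle

\section{Introduction}
Let $P\subseteq\R^n$ be a rational polyhedron, and let $y=y(x)\in\R^p$, $p\ge1$, list the coordinates of $x$ that must be integers. We write $P_I$ for the convex hull of the points of $P$ with $y\in\Z^p$, and call $P$ \emph{pure-integer} if $p=n$. A \emph{strip} is a set $\{y:k<\pi^\top y<k+1\}$ with $\pi\in\Z^p\setminus\{0\}$ and $k\in\Z$. A linear inequality is a \emph{split cut} for a convex set $Q$ if one strip contains $y(x)$ for all $x\in Q$ that violate it. A \emph{split proof} starts from $P$ and repeatedly intersects the current relaxation with one split cut. Its \emph{length} is the number of these steps, and it \emph{derives} every inequality valid on the last relaxation. Let $g\le0$ be valid for $P_I$, and put $H=\sup_Pg$. We assume that $g$ and the system defining $P$ have integer coefficients, and we denote their total dense binary encoding length by $L\ge2$. Logarithms are to base two, and a subscript on $O$ names the parameter on which the constant depends.

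Cook, Coullard, and Tur\'an~\cite{CCT87} refute a pure-integer polyhedron without integer points by $(2n)^{O(n)}$ Chv\'atal--Gomory cuts. Applied to one level of $g$ at a time, their argument derives $g\le0$ with $(2n)^{O(n)}(H+1)$ cuts when $0<H<\infty$. This is exponential in $L$ even in fixed dimension. Some dependence on $L$ is necessary. Let $T_H$ be the tetrahedron with vertices $(0,0,0)$, $(2,0,0)$, $(0,2,0)$, and $(\frac12,\frac12,H)$, which goes back to Cook, Kannan, and Schrijver~\cite{CKS}. Conforti et al.~\cite[Lemma~19]{CDDFG} proved that $x_3\le0$ needs $\Omega(\log H)$ rounds of split cuts on $T_H$. Hence split proofs can require length $\Omega(L)$ in every dimension $n\ge3$.

Basu, Conforti, Di Summa, and Jiang gave a polynomial split-cut algorithm in the plane~\cite{BCDJplane}. In their comparison of cutting planes with branch-and-bound, they conjectured that the split rank is always polynomial~\cite[Section~4]{BCDJ}. Bhardwaj and Narayanan proved this conjecture~\cite{BNrank}. Their theorem counts rounds, and one round can create exponentially many facets already in dimension three~\cite[Theorem~1.1]{BNfixed}. For the number of cuts, they obtained a bound polynomial in $L$ in each fixed dimension, with a degree that may depend on the dimension~\cite[Theorem~1.4]{BNfixed}. We show that the degree is one.

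\begin{theorem}\label{thm:pure}
Let $P\subseteq\R^n$ be a rational pure-integer polyhedron. Every inequality $g\le0$ valid for $P_I$ has a split proof of length $O_n(L)$. It also has a split proof of length at most $(2n)^{O(n)}L\log L$.
\end{theorem}

The first bound matches the lower bound for $T_H$. The second has the same form of dependence on $n$ as Kannan's algorithm for integer programming~\cite{Kannan}. That dependence cannot be made polynomial~\cite{Dash10}.

With continuous variables, $g\le0$ may have no split proof~\cite{CKS}, although iterated split closures converge to $P_I$~\cite{OM01,DW12}. Theorem~\ref{thm:pure} follows from a bound on the number of cuts needed for a given accuracy.

\begin{theorem}\label{thm:mixed}
Let $P$ be a rational polyhedron with $p$ integer variables and any number of continuous variables. Let $g\le0$ be valid for $P_I$, with $0<H<\infty$, and let $0<\eps\le1/2$. Then $g\le\eps H$ has a split proof of length
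\begin{enumerate}
\item[(a)] $O_p\bigl(\log L+\log(1/\eps)\bigr)$, and one of length at most
\item[(b)] $(2p)^{O(p)}\log(1/\eps)\,\log\bigl(L+\log(1/\eps)\bigr)$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:length} shows that both terms in (a) are necessary for every $p\ge2$. For polytopes, Section~\ref{sec:construct} constructs the proof in (b) with cuts of polynomial encoding length, in time $(2p)^{O(p)}$ times a polynomial.

Theorem~\ref{thm:mixed} also applies to multi-row cuts in pure-integer programs of arbitrary dimension. Suppose $g\le0$ holds at every $x\in P$ with $Ux\in\Z^p$, where $U$ is an integer matrix counted in $L$. Adjoin the variables $y=Ux$, treat $x$ as continuous, derive $g<1$, and finish with the split on $g$. This takes $(2p)^{O(p)}L\log L$ cuts, which is polynomial for $p=O(\log L/\log\log L)$. A polynomial bound for $p=2$ appears in~\cite[Theorem~1.5]{BNfixed}.

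As in~\cite[Theorem~1.4]{BNfixed}, we do not require each cut to remove a current optimal vertex. We also leave open whether the two bounds of Theorem~\ref{thm:pure} can be combined into $(2n)^{O(n)}L$.

\subsection*{Idea of the proof}
Call $g$ the height, and let $K\subseteq\R^p$ be the projection of the points of positive height. If $K$ lies in a strip, one cut suffices. Otherwise we choose a flat direction, as in Lenstra's algorithm~\cite{Lenstra}. Lowering the tangents of a parabola in this direction reduces one halving of the height to polynomially many halvings over narrow slices of $K$. This is a one-dimensional form of the tangent argument of~\cite{BNrank}, and repeated passes over sections are used in~\cite{BNfixed}. Each recursive call has to gain only a factor of two. A level of the recursion therefore multiplies the length by a polynomial in $p$ that does not involve $L$.

Each call leaves behind a set that lies close to an integral affine subspace and is separated from it by an affine function $\xi$. The values of $\xi$ on this set may span $L^{O(1)}$ binary orders of magnitude. We cover them with only $O(p^2\log L)$ strips. When a range of values fits in no strip, Banaszczyk's theorem supplies a short integer vector, and vectors from distant ranges are linearly independent. This limits the number of short ranges and gives the bound (b).

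Paying for these strips in every halving costs a factor $\log L$. Two further steps remove it. First, consecutive strips overlap. An overlap of $r$ binary orders of magnitude has to be revisited only once in $r$ halvings, and the overlaps are so large that a halving costs a constant on average. Second, since this saving is available only at the top of the recursion, we make the lower levels cheap. We confine $K$ by integral inequalities whose slacks are bounded on the relevant section. Each of them is derived once, from a problem that is narrow in one more direction.

\section{Halving the height}\label{sec:halving}

All sets $K\subseteq\R^p$ below are convex. We regard an affine function of $y$ also as a function of $x$, and call it \emph{integral} if its coefficients and constant term are integers. In this section and the next, heights and cuts may have real coefficients.

An \emph{instance over $K$} is a pair $(Q,g)$ of a convex set $Q\subseteq\R^n$ and an affine function $g$ such that $g\le1$ on $Q$, and $y(x)\in K$ for every $x$ in
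\[
Q^+=\{x\in Q:g(x)>0\}.
\]
For $\eps\ge0$, let $\len(K,\eps)$ be the least number of split cuts that suffices to derive $g\le\eps$ in every instance over $K$. This number does not increase when $K$ shrinks or $\eps$ grows, and it is zero for $K=\varnothing$. If $K$ lies in a strip, then $g\le0$ is itself a split cut, so $\len(K,0)\le1$. Once $g\le\eps$ holds with $\eps>0$, the function $g/\eps$ defines a new instance over $K$. Hence
\begin{equation}\label{eq:product}
\len(K,\eps\eps')\le\len(K,\eps)+\len(K,\eps').
\end{equation}

\subsection{Combining proofs}
We pass to a part of $K$ by subtracting an affine function from $g$. The first lemma controls the effect at nonpositive heights. It is a quantitative form of the segment argument in the proof of~\cite[Lemma~3]{BNrank}.

\begin{lemma}\label{lem:segment}
Let $Q^+\ne\varnothing$, let $h$ be affine and nonnegative on $Q^+$, and put $c=\inf_{Q^+}h/g$. Then $h\ge cg$ on $Q$. Consequently, either $g\le h$ on $Q^+$, or every point of $Q$ with $g>h$ lies in $Q^+$.
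\end{lemma}
\begin{proof}
The inequality holds on $Q^+$ by definition. Let $x\in Q$ have $g(x)\le0$, and let $x'\in Q^+$. The point of $[x,x']$ at height zero is a limit of points of $Q^+$, so $h$ is nonnegative there. This says that $g(x')h(x)\ge g(x)h(x')$. Letting $h(x')/g(x')$ tend to $c$ gives $h(x)\ge cg(x)$. If $c\ge1$, the first alternative holds. If $c<1$, then $g>h\ge cg$ implies $g>0$.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $\sigma$ be affine and nonnegative on $K$. For $\eps_1,\eps_2,\theta\ge0$,
\[
\len(K,\eps_1+\eps_2+\theta)\le\len(K\cap\{\sigma<1\},\eps_1)+\len(K\cap\{\sigma>\theta\},\eps_2).
\]
\end{lemma}
\begin{proof}
Let $(Q,g)$ be an instance over $K$ with $Q^+\ne\varnothing$. By Lemma~\ref{lem:segment}, either $g\le\sigma$ on $Q^+$, or $(Q,g-\sigma)$ is an instance over $K\cap\{\sigma<1\}$. In both cases, the first term on the right pays for a relaxation $Q'$ on which $g>0$ implies $g\le\sigma+\eps_1$. Then $(Q',g-\eps_1-\theta)$ is an instance over $K\cap\{\sigma>\theta\}$.
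\end{proof}

\begin{lemma}\label{lem:slices}
Let $\alpha$ be affine with $0\le\alpha\le1$ on $K$, and let $m$ be a positive integer. Suppose that $\len(K\cap\{|\alpha-i/m|<1/m\},1/2)\le T$ for $i=0,\ldots,m$. Then $\len(K,1/8)\le46m^3T$.
\end{lemma}
\begin{proof}
Put $G=2-\alpha^2$, so that $1\le G\le2$ on $K$. We maintain the bound $g\le tG$ at the points of positive height in the current relaxation, starting with $t=1$. For $i=0,\ldots,m$ in turn, consider
\[
h_i=t\bigl(G+(\alpha-i/m)^2-m^{-2}\bigr).
\]
The quadratic terms cancel, so $h_i$ is affine, and $h_i\ge0$ on $K$. If $g\le h_i$ at all points of positive height, we do nothing. Otherwise, by Lemma~\ref{lem:segment}, every point with $g>h_i$ has positive height and therefore satisfies
\[
0<g-h_i\le t\bigl(m^{-2}-(\alpha-i/m)^2\bigr).
\]
Thus $m^2(g-h_i)/t$ defines an instance over the $i$th slice, and $T$ cuts give $g\le h_i+t/(2m^2)$.

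Every point of $K$ has $|\alpha-i/m|\le1/(2m)$ for some $i$. After the pass, the points of positive height therefore satisfy
\[
g\le t\Bigl(G-\frac1{4m^2}\Bigr)\le t\Bigl(1-\frac1{8m^2}\Bigr)G.
\]
After $23m^2$ passes we have $t\le e^{-23/8}<1/16$, and hence $g\le1/8$. A pass uses at most $2mT$ cuts.
\end{proof}

\subsection{Strips near an integral subspace}
For $B\ge1$, we say that $K$ is \emph{$B$-separated} if there are finitely many affine functions $s_i$ with $1\le s_i\le B$ on $K$ such that the open polyhedron
\[
\Omega=\{y:s_i(y)>0\text{ for all }i\}
\]
contains no integer point. The shifted slacks of~\cite{BNrank} are the model for this definition. Subsets of $K$ are $B$-separated by the same $\Omega$.

\begin{lemma}\label{lem:farkas}
Let $\Omega$ be a nonempty open polyhedron, and let $A$ be a nonempty affine subspace.
\begin{enumerate}
\item[(a)] If $A$ meets $\Omega$, every affine function on $A$ that is nonnegative on $\Omega\cap A$ has an affine extension that is nonnegative on $\Omega$.
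\item[(b)] If $K\ne\varnothing$ is $B$-separated by $\Omega$, every affine $h$ that is nonnegative on $\Omega$ satisfies $\sup_Kh\le B\inf_Kh$.
\item[(c)] If $K$ is as in \textup{(b)} and $A$ misses $\Omega$, some affine function vanishes on $A$, is positive on $\Omega$, and exceeds $15$ on $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Omega=\{s_i>0\text{ for all }i\}$. By Farkas' lemma, the function in (a) is a nonnegative combination of $1$ and the restrictions of the $s_i$ to $A$. The same combination on $\R^p$ is the required extension. For $A=\R^p$, this representation gives (b). In (c), since $\Omega$ is open and convex, $A$ lies in a hyperplane that misses $\Omega$. Take a function that vanishes on this hyperplane and is positive on $\Omega$. Its infimum on $K$ is positive by (b), so we can scale it.
\end{proof}

We use Banaszczyk's theorem~\cite[Theorem~2.3]{Ban} in the form given in~\cite[Lemma~2]{BNrank}.

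\begin{lemma}\label{lem:ban}
Let $\|\cdot\|$ be a norm on $\R^d$, $d\ge1$, induced by an inner product, and let $\|\cdot\|_*$ be its dual norm. If $\|z-c\|\ge1$ for all $z\in\Z^d$, then some nonzero $v\in\Z^d$ satisfies $\dist(v^\top c,\Z)\ge\|v\|_*/(6d)$.
\end{lemma}

In~\cite{BNrank} this lemma produces a split. Here we apply it in the space of split normals, where it explains the absence of one. Let $\Lambda$ be the least power of four with $\Lambda\ge10^4p^4$, and put
\begin{equation}\label{eq:tau}
\tau=\frac1{25p\Lambda}.
\end{equation}

\begin{lemma}\label{lem:strips}
Let $K$ be $B$-separated by $\Omega$. Let $u:\R^p\to\R^d$, $0\le d\le p$, be an integral affine map with $\|u\|_1\le\tau$ on $K$. Let $a\in\R^d$ be such that $\xi=a^\top u$ satisfies $\xi\ge-1$ on $\Omega$. Then there are $\delta_0\ge1$ and $\lambda_0,\ldots,\lambda_J\in\{\Lambda^{2^k}:k=0,1,\ldots\}$ for which, with $\delta_{j+1}=\sqrt{\lambda_j}\,\delta_j$, the following hold.
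\begin{enumerate}
\item[(i)] On $K\cap\{\xi\ge1\}$, we have $\delta_0\le\xi\le\lambda_J\delta_J$.
\item[(ii)] Each layer $K\cap\{\delta_j\le\xi\le\lambda_j\delta_j\}$, $0\le j\le J$, lies in a strip.
\item[(iii)] No value occurs more than $12p^2$ times among $\lambda_0,\ldots,\lambda_{J-1}$, and $J\le12p^2\log\log(4B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $K\cap\{\xi\ge1\}$ is empty, take $J=0$, $\delta_0=1$, and $\lambda_0=\Lambda$. Otherwise $d\ge1$. Put $\delta_0=\max\{1,\inf_K\xi\}$. Lemma~\ref{lem:farkas}(b), applied to $1+\xi$, gives $\xi\le2B\delta_0$ on $K$.

For $\delta>0$ and $\lambda\ge1$, consider the polytope
\begin{equation}\label{eq:D}
D(\delta,\lambda)=\Bigl\{\pi\in\R^d:\|\lambda\pi-sa/\delta\|_\infty\le\frac1{8\tau}\text{ for some }s\in[\tfrac14,\tfrac34]\Bigr\}.
\end{equation}
If $\pi\in D(\delta,\lambda)$, then $|\lambda\pi^\top u-s\xi/\delta|\le1/8$ on $K$. Hence $0<\pi^\top u<1$ on $K\cap\{\delta\le\xi\le\lambda\delta\}$. If $\pi$ is an integer vector, this set therefore lies in a strip.

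Suppose that $D(\delta,\lambda)$ has no integer point. It contains the ellipsoid
\[
\frac{a}{2\lambda\delta}+\Bigl\{\frac{s'a}{4\lambda\delta}+\frac{r}{8\tau\lambda}:s'^2+\|r\|_2^2\le1\Bigr\}.
\]
This is a unit ball about $a/(2\lambda\delta)$ for the norm whose dual is given by
\[
\|v\|_*^2=\Bigl(\frac{a^\top v}{4\lambda\delta}\Bigr)^2+\Bigl(\frac{\|v\|_2}{8\tau\lambda}\Bigr)^2.
\]
Lemma~\ref{lem:ban} gives a nonzero $v\in\Z^d$ with $\|v\|_*/(6d)\le\min\{1/2,\ |a^\top v|/(2\lambda\delta)\}$. The first bound implies $\|v\|_2\le24d\tau\lambda$ and $|a^\top v|\le12d\lambda\delta$. The second implies $|a^\top v|\ge\delta\|v\|_2/(24d\tau)$. By~\eqref{eq:tau},
\begin{equation}\label{eq:witness}
1\le\|v\|_2<\lambda/\Lambda,\qquad \delta\le|a^\top v|\le12d\lambda\delta.
\end{equation}
In particular, $D(\delta,\Lambda)$ always has an integer point.

Given $\delta_j$, start with $\lambda=\Lambda$. Replace $\lambda$ by $\lambda^2$ as long as $\lambda\delta_j<2B\delta_0$ and $D(\delta_j,\lambda^2)$ has an integer point. Let $\lambda_j$ be the final value, and let $J$ be the first index with $\lambda_J\delta_J\ge2B\delta_0$. This proves (i) and (ii). For $j<J$, the polytope $D(\delta_j,\lambda_j^2)$ has no integer point. Since $12d\le\Lambda$,~\eqref{eq:witness} gives a nonzero $v_j\in\Z^d$ with
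\begin{equation}\label{eq:vj}
\|v_j\|_2\le\lambda_j^2,\qquad\delta_j\le|a^\top v_j|\le\lambda_j^3\delta_j.
\end{equation}

Suppose a value $\lambda$ occurs at more than $d(4d+8)$ indices $j<J$. Taking every $(4d+8)$th of them, we obtain $j_0<\cdots<j_d$ with $\delta_{j_i}\ge\lambda^{2d+4}\delta_{j_{i-1}}$. Let $v_{j_i}$ be the first of the $d+1$ vectors $v_{j_0},\ldots,v_{j_d}$ that lies in the span of its predecessors. These predecessors are linearly independent integer vectors. By Cramer's rule and Hadamard's inequality, the coefficients expressing $v_{j_i}$ through them have absolute value at most $\lambda^{2d}$. Then~\eqref{eq:vj} gives
\[
\delta_{j_i}\le|a^\top v_{j_i}|\le d\lambda^{2d+3}\delta_{j_{i-1}}<\lambda^{2d+4}\delta_{j_{i-1}},
\]
a contradiction. Thus each value occurs at most $d(4d+8)\le12p^2$ times. Finally, $\lambda_j<2B$ for $j<J$, and at most $\log\log(4B)$ of the numbers $\Lambda^{2^k}$ are less than $2B$.
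\end{proof}

\begin{figure}[tb]
\centering
\begin{tikzpicture}[x=.46cm,y=.36cm,font=\small]
\draw[->] (-.5,0)--(25,0) node[right] {$\log\xi$};
\foreach \l/\r/\h in {0/2/1,1/5/2,3/5/3,4/12/4,8/24/5}{
 \draw[line width=1.6pt] (\l,\h)--(\r,\h);
 \draw[dotted] (\l,\h)--(\l,0);}
\foreach \l/\j in {0/0,1/1,3/2,4/3,8/4}{\node[below] at (\l,0) {$\delta_{\j}$};}
\end{tikzpicture}
\caption{The layers of Lemma~\ref{lem:strips} on a logarithmic scale. Each starts at the midpoint of the previous one. Only $O(p^2)$ layers have any given length, so most overlaps are long.}\label{fig:layers}
\end{figure}

Figure~\ref{fig:layers} shows the layers. For $j=0,\ldots,J-1$, apply Lemma~\ref{lem:glue} to $K\cap\{\xi\ge\delta_j\}$ with $\sigma=\xi/(\lambda_j\delta_j)$, $\eps_1=0$, and $\theta=\lambda_j^{-1/2}$. Each layer takes one cut. By (iii), the numbers $\theta$ sum to at most $24p^2\Lambda^{-1/2}\le1/4$. Under the hypotheses of Lemma~\ref{lem:strips}, we conclude that
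\begin{equation}\label{eq:outer}
\len(K\cap\{\xi\ge1\},1/4)\le J+1\le13p^2\log\log(4B).
\end{equation}

\subsection{The cost of one halving}
The \emph{range} of a function on a set is its supremum minus its infimum. Put $w=p^3$. By the flatness theorem~\cite[p.~317]{Barvinok}, if a nonempty open convex subset of $\R^f$, $1\le f\le p$, has no integer point, then some primitive integer linear form has range at most $w$ on it.

\begin{proposition}\label{prop:halving}
If $K$ is $B$-separated, then $\len(K,1/2)\le(2p)^{O(p)}\log\log(4B)$.
\end{proposition}
\begin{proof}
Fix the separating polyhedron $\Omega$. Put $\omega=\tau/p^2$ and $m=\lceil32w/\omega\rceil$. Call a convex set $K'\subseteq K$ \emph{narrow in $d$ directions} if there are a basis $v_1,\ldots,v_p$ of $\Z^p$ and real vectors
\[
\hat v_i\in v_i+\linspan(v_1,\ldots,v_{i-1}),\qquad1\le i\le d,
\]
such that each $\hat v_i^\top y$ has range at most $\omega$ on $K'$. Let $T_d$ be the supremum of $\len(K',1/2)$ over these sets, and put $T_{p+1}=0$. We prove that
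\begin{equation}\label{eq:rec}
T_d\le46m^3T_{d+1}+13p^2\log\log(4B),\qquad0\le d\le p.
\end{equation}
Since $m=(2p)^{O(1)}$ and $\len(K,1/2)\le T_0$, this suffices.

Let $K'\ne\varnothing$ be narrow in $d$ directions. After subtracting integer multiples of earlier basis vectors, we may assume that $v_i=\hat v_i+\sum_{j<i}\mu_{ij}\hat v_j$ with $|\mu_{ij}|\le1/2$ for $i\le d$. Then $v_i^\top y$ has range at most $p\omega$ on $K'$. If one of these forms takes no integer value on $K'$, then $K'$ lies in a strip and one cut suffices. Otherwise let $k_i$ be an integer value of $v_i^\top y$ on $K'$, and put $u_i=v_i^\top y-k_i$ for $i\le d$. Then $\|u\|_1\le\tau$ on $K'$. Let $A=\{u=0\}$. We choose an affine function $\xi$ that vanishes on $A$ and is at least $-1$ on $\Omega$. Such a function has the form $a^\top u$ required by Lemma~\ref{lem:strips}.

If $A$ misses $\Omega$, take $\xi$ from Lemma~\ref{lem:farkas}(c). Then $K'\cap\{\xi<15\}$ is empty. This case includes $d=p$, when $A$ is an integer point.

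Suppose $A$ meets $\Omega$. The forms $v_{d+1}^\top y,\ldots,v_p^\top y$ identify $A\cap\Z^p$ with $\Z^{p-d}$. By flatness, we may choose them so that $v_{d+1}^\top y$ takes its values on $\Omega\cap A$ in an interval $[b,b+w]$. By Lemma~\ref{lem:farkas}(a), there are affine functions $\alpha$ and $\beta$, nonnegative on $\Omega$, such that
\[
\alpha=(v_{d+1}^\top y-b)/w\quad\text{and}\quad\beta=1-\alpha\qquad\text{on }A.
\]
Put $\xi=\alpha+\beta-1$. On $K'\cap\{\xi<15\}$ we have $0\le\alpha/16\le1$, and we apply Lemma~\ref{lem:slices} to $\alpha/16$. On each slice, $w\alpha$ has range at most $32w/m\le\omega$. Its gradient lies in $v_{d+1}+\linspan(v_1,\ldots,v_d)$, so each slice is narrow in $d+1$ directions.

In both cases, $\len(K'\cap\{\xi<15\},1/8)\le46m^3T_{d+1}$. Lemma~\ref{lem:glue} with $\sigma=(1+\xi)/16$ and $\theta=1/8$ gives
\[
\len(K',1/2)\le\len(K'\cap\{\xi<15\},1/8)+\len(K'\cap\{\xi>1\},1/4).
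\]
Together with~\eqref{eq:outer}, this proves~\eqref{eq:rec}.
\end{proof}

\section{Sharing cuts between halvings}\label{sec:linear}
By~\eqref{eq:product} and Proposition~\ref{prop:halving}, accuracy $\eps$ costs at most a multiple of the product of $\log(2/\eps)$ and $\log\log(4B)$. In this section we replace the product by a sum.

\subsection{Using the overlaps}
We first show that the layers of Lemma~\ref{lem:strips} contribute only an additive term.

\begin{lemma}\label{lem:lazy}
Under the hypotheses of Lemma~\ref{lem:strips}, suppose that $\len(K\cap\{\xi\le15\},1/2)\le b_0$, where $b_0\ge1$. Then, for $0<\eps\le1$,
\[
\len(K,\eps)=O_p\bigl(b_0(\log(2/\eps)+\log\log(4B))\bigr).
\]
\end{lemma}
\begin{proof}
Say that a set $S$ has \emph{cost $(a,b)$} if $\len(S,2^{-k})\le a+bk$ for all integers $k\ge1$. Let $\sigma\ge0$ on $S$, and let $r$ be a positive integer. Suppose that $S\cap\{\sigma<1\}$ has cost $(a',b')$ and $S\cap\{\sigma>2^{-r-2}\}$ has cost $(a'',b'')$. Then $S$ has cost
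\begin{equation}\label{eq:cost}
\bigl(a,\ b'+b''+a/r\bigr),\qquad a=a'+a''+2(b'+b'').
\end{equation}
Indeed, for $k\le r$, Lemma~\ref{lem:glue} with $\eps_1=\eps_2=2^{-k-2}$ gives $\len(S,2^{-k})\le a+(b'+b'')k$. A general $k$ is a sum of at most $1+k/r$ positive integers not exceeding $r$, and~\eqref{eq:product} applies.

Put $I_{-1}=[-1,15]$ and $I_j=[\delta_j,\lambda_j\delta_j]$ for $0\le j\le J$. For $-1\le i\le j\le J$, the \emph{block} $K_{i,j}$ is the part of $K$ on which $\xi$ lies between the left end of $I_i$ and the right end of $I_j$. The block $K_{-1,-1}$ has cost $(0,b_0)$ by~\eqref{eq:product}. Each layer $K_{j,j}$, $j\ge0$, has cost $(1,0)$. Also, $K_{-1,J}=K$.

We can \emph{merge} $K_{i,j}$ and $K_{j+1,l}$ by applying~\eqref{eq:cost} to $S=K_{i,l}$. If $j=-1$, take $\sigma=(1+\xi)/16$ and $r=1$. If $j\ge0$, take $\sigma=(1+\xi)/(1+\lambda_j\delta_j)$, and define $r$ by $\lambda_j=\Lambda^r$. In both cases $S\cap\{\sigma<1\}\subseteq K_{i,j}$. Moreover, $S\cap\{\sigma>2^{-r-2}\}\subseteq K_{j+1,l}$. For $j=-1$, this follows from Lemma~\ref{lem:strips}(i). For $j\ge0$, we have $\sqrt{\lambda_j}\ge2^{7r}\ge2^{r+3}$, so
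\[
2^{-r-2}(1+\lambda_j\delta_j)\ge2\delta_{j+1}\ge1+\delta_{j+1}.
\]

Start from the blocks $K_{j,j}$ and perform the $J+1$ merges in order of nondecreasing $r$. Let $r_\nu$ be the value used in merge $\nu$. These values are powers of two, and by Lemma~\ref{lem:strips}(iii) each occurs at most $13p^2$ times. Hence
\begin{equation}\label{eq:growth}
r_\nu\ge2^{\lfloor(\nu-1)/(13p^2)\rfloor}.
\end{equation}
After $\nu$ merges, let $(a_\nu,b_\nu)$ be the sum of the costs assigned to the current blocks, omitting the layers that have not yet been merged. Initially this sum is $(0,b_0)$, and $b_\nu$ is nondecreasing. A merge brings in at most two layers, so~\eqref{eq:cost} gives
\[
a_\nu\le a_{\nu-1}+2+2b_{\nu-1},\qquad b_\nu\le b_{\nu-1}+a_\nu/r_\nu.
\]
Since $b_0\ge1$, it follows that $a_\nu\le4\nu b_{\nu-1}$ and $b_\nu\le b_{\nu-1}(1+4\nu/r_\nu)$. By~\eqref{eq:growth}, $\sum_\nu\nu/r_\nu=O_p(1)$. Thus $b_{J+1}=O_p(b_0)$ and $a_{J+1}\le4(J+1)b_{J+1}=O_p(b_0\log\log(4B))$.
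\end{proof}

\subsection{Integral inequalities with bounded slacks}
To use Lemma~\ref{lem:lazy}, we need $b_0$ to be independent of $B$. We will arrange this by replacing the inequalities of $\Omega$ with integral ones that are almost valid. As in the method of Frank and Tardos~\cite{FT87}, they come from simultaneous Diophantine approximation.

\begin{lemma}\label{lem:walls}
For $0<\kappa\le1$ there is $C=C(p,\kappa)$ with the following property. Let $S\subseteq\R^f$, $1\le f\le p$, be a nonempty open polyhedron without integer points. Then there are at most $C$ integral affine functions $\pi_i$ with primitive linear parts such that $-\kappa\le\pi_i\le C$ on $S$, and no integer point satisfies $\pi_i>0$ for all $i$.
\end{lemma}
\begin{proof}
Suppose that, after a unimodular change of coordinates, each of the first $r$ coordinates has range at most $W$ on $S$. By flatness, this holds with $r=1$ and $W=w$. Let $S'$ be the projection of $S$ to these coordinates. It lies in a box with integer corners and sides at most $W+2$. Let $Z$ be the set of integer points of this box, and put
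\[
R=p(W+2),\qquad q=\lceil2R/\kappa\rceil,\qquad\eta=\kappa/(2q^p).
\]
Then $\|y-z\|_1\le R$ for $y\in S'$ and $z\in Z$.

Suppose first that $z+[-\eta,\eta]^r\subseteq S'$ for some $z\in Z$. The fiber of $S$ over $z$ is nonempty and has no integer point, so $r<f$. By flatness, we may assume that coordinate $r+1$ takes its values on this fiber in an interval $[b,b+w]$. Use Lemma~\ref{lem:farkas}(a) to extend $y_{r+1}-b$ and $b+w-y_{r+1}$ from the fiber to functions $\alpha$ and $\beta$ that are nonnegative on $S$. Their sum depends only on the first $r$ coordinates, equals $w$ at $z$, and is nonnegative on $z+[-\eta,\eta]^r$. Its coefficients are therefore at most $w/\eta$ in absolute value, and $0\le\alpha\le w(1+R/\eta)$ on $S$. Rounding the first $r$ coefficients of $\alpha$ to integers gives a new coordinate $r+1$ with range at most $w(1+R/\eta)+R$. We now start again with $r+1$ and this larger $W$. This happens fewer than $p$ times, so $W$ stays bounded in terms of $p$ and $\kappa$.

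In the remaining case, every $z\in Z$ is within $\ell_\infty$-distance $\eta$ of a point outside $S'$. Separating that point from $S'$ gives a vector $a$ with $\|a\|_1=1$ and $a^\top(y-z)\ge-\eta$ on $S'$. By Dirichlet's theorem, there are an integer $1\le s\le q^r$ and $v\in\Z^r$ with $\|v-sa\|_\infty\le1/q$. Since $q>p$, we have $v\ne0$. On $S'$,
\[
-\kappa\le-s\eta-R/q\le v^\top(y-z)\le(q^p+1)R.
\]
Dividing $v$ by the greatest common divisor of its entries preserves the outer bounds. Take the resulting function for each $z\in Z$, together with the $2r$ slacks of the box. An integer point at which all the box slacks are positive projects to some $z\in Z$, and the function chosen for $z$ vanishes there.
\end{proof}

The inequalities $\pi_i>0$ need not hold on $K$. We enforce each of them by tilting the height function, at a time when the tilted problem is narrow in the direction $\pi_i$. This step also cuts points of negative height. Basu, Cornu\'ejols, and Margot~\cite{BCM12} likewise imitate Chv\'atal cuts by sequences of splits in their study of finite split rank.

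\begin{proposition}\label{prop:linear}
If $K$ is $B$-separated and $0<\eps\le1$, then $\len(K,\eps)=O_p(\log(2/\eps)+\log\log(4B))$.
\end{proposition}
\begin{proof}
Put $\tau_d=7^{d-p}\tau$ and $E=\log(2/\eps)+\log\log(4B)$. We use downward induction on $d\le p$ to prove the bound under the following assumption: there is an integral affine map $u:\R^p\to\R^d$ with $u(\Z^p)=\Z^d$ and $\|u\|_1\le\tau_d$ on $K$. The case $d=0$ is the proposition. We may assume that $K\ne\varnothing$ and that $u$ lists the first $d$ coordinates. Let $A=\{u=0\}$, and let $\Omega=\{s_j>0\text{ for all }j\}$ be the separating polyhedron.

If $A$ misses $\Omega$, apply Lemma~\ref{lem:lazy} with $b_0=1$ to the function $\xi$ of Lemma~\ref{lem:farkas}(c). This covers $d=p$. From now on, $A$ meets $\Omega$, so $d<p$.

\emph{Choosing the inequalities.} Apply Lemma~\ref{lem:walls} to $\Omega\cap A$ with $\kappa=\tau_d/2$. It gives functions $\pi_1,\ldots,\pi_m$ on $A$, where $m\le C=O_p(1)$. Extend $\pi_i+\kappa$ and $C-\pi_i$ to functions $\alpha_i$ and $\beta_i$ that are nonnegative on $\Omega$. In $\alpha_i-\kappa$, round the coefficients of $u$ to nearest integers. The result is an integral extension of $\pi_i$, which we denote by the same symbol. The rounding error on $K$ is at most $\|u\|_1/2\le\kappa$, so
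\begin{equation}\label{eq:pi}
-\tau_d\le\pi_i\le\alpha_i\qquad\text{on }K.
\end{equation}

\emph{The part of $K$ that satisfies them.} Let $K^*=K\cap\{\pi_i>0\text{ for all }i\}$. We claim that
\begin{equation}\label{eq:star}
\len(K^*,\eps/2)=O_p(E).
\end{equation}
The function
\[
\xi=-1+\frac1{m(C+\kappa)}\sum_{i=1}^m(\alpha_i+\beta_i)
\]
vanishes on $A$ and is at least $-1$ on $\Omega$. By~\eqref{eq:pi}, we have $0<\pi_i\le16m(C+1)$ on $K_0=K^*\cap\{\xi\le15\}$. Apply Lemma~\ref{lem:glue} successively with $\sigma=\pi_1,\ldots,\pi_m$ and $\theta=1/(4m)$. Each set $K_0\cap\{\pi_i<1\}$ lies in a strip, so
\[
\len(K_0,1/2)\le m+\len(K_1,1/4),\qquad K_1=K_0\cap\{\pi_i>1/(4m)\text{ for all }i\}.
\]
The functions $4m\pi_i$ and $2(1\pm u_k)$ take values between $1$ and $O_p(1)$ on $K_1$. An integer point at which they are all positive would lie in $A$ and satisfy every $\pi_i>0$, contrary to Lemma~\ref{lem:walls}. Thus $K_1$ is $O_p(1)$-separated. Proposition~\ref{prop:halving} and~\eqref{eq:product} now give $\len(K_0,1/2)=O_p(1)$, and Lemma~\ref{lem:lazy} proves~\eqref{eq:star}.

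\emph{Ordering the inequalities.} Let $(Q,g)$ be an instance over $K$ with $Q^+\ne\varnothing$. Dividing $g$ by its supremum, we may assume $\sup_Qg=1$. If $0\le h\le b$ on $K$, the constant $c$ of Lemma~\ref{lem:segment} is then at most $b$. Hence, for affine $h$,
\begin{equation}\label{eq:below}
0\le h\le b\text{ on }K\quad\Longrightarrow\quad h\ge-b\text{ on }Q\cap\{g\ge-1\}.
\end{equation}
By~\eqref{eq:pi} and Lemma~\ref{lem:segment}, there are $c_i\ge0$ with
\begin{equation}\label{eq:slope}
\pi_i+\tau_d\ge c_ig\qquad\text{on }Q.
\end{equation}
Let $t_i$ be the point of $[\eps/2,1]$ nearest to $\tau_d/c_i$, with $t_i=1$ if $c_i=0$. Then every point of $Q$ with $g>t_i$ has $\pi_i>0$. If $t_i>\eps/2$, then also $c_it_i\le\tau_d$. Number the functions so that $t_1\ge\cdots\ge t_m$, and put $t_{m+1}=\eps/2$.

We proceed in stages $i=1,\ldots,m+1$. At the start of stage $i$, every point of the current relaxation with $g>\eps/2$ satisfies $\pi_j>0$ for all $j<i$. A point with $g>t_i$ then satisfies all $m$ inequalities, so $g-t_i$ defines an instance over $K^*$. By~\eqref{eq:star}, $O_p(E)$ cuts lead to a relaxation $Q'$ on which $g\le t_i+\eps/2\le2t_i$. If $t_i=\eps/2$, the proof is complete.

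\emph{Enforcing one inequality.} Otherwise $c_it_i\le\tau_d$. Put
\[
\tilde g=g-\frac{t_i}{2\tau_d}\,\pi_i,
\]
and let $\tilde K$ be the projection of $X=Q'\cap\{\tilde g>0\}$ to $\R^p$. On $X$,~\eqref{eq:slope} gives
\[
\min\{g/t_i,0\}-1\le\pi_i/\tau_d<2g/t_i.
\]
These inequalities force $g>-t_i\ge-1$. Together with $g\le2t_i$, they give $-2\tau_d<\pi_i<4\tau_d$ and $\tilde g\le3$ on $X$. Applying~\eqref{eq:below} to the functions $\tau_d-\sum_k\pm u_k$, we also get $\|u\|_1\le3\tau_d$ on $X$. Thus $\|(u,\pi_i)\|_1\le7\tau_d=\tau_{d+1}$ on $\tilde K$. Since the linear part of $\pi_i$ is primitive on $A$, the map $(u,\pi_i)$ sends $\Z^p$ onto $\Z^{d+1}$.

We check that $\tilde K$ is $3B$-separated. By Lemma~\ref{lem:segment}, $s_j-1\ge c'_jg$ on $Q$ for some $c'_j\in[0,B]$. Put
\[
\tilde s_j=s_j-\frac{c'_jt_i}{2\tau_d}\,\pi_i.
\]
On $X$ we have $\tilde s_j\ge1+c'_j\tilde g\ge1$. By~\eqref{eq:below} for $B-s_j$, we have $s_j\le2B$ on $X$, and hence $\tilde s_j\le3B$. The functions $2(1\pm\pi_i)$ take values in $[1,3]$ on $X$. An integer point at which all these functions are positive has $\pi_i=0$ and therefore lies in $\Omega$, which is impossible.

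The pair $(Q',\tilde g/3)$ is an instance over $\tilde K$. By the induction hypothesis, $O_p(E)$ cuts derive $\tilde g\le\eps/2$. After them, $g>\eps/2$ implies $\pi_i>0$, as required for stage $i+1$. There are at most $m+1=O_p(1)$ stages, so the total length is $O_p(E)$.
\end{proof}

\section{The length bounds}\label{sec:length}
It remains to bound $B$ in terms of the input. Only $\log\log B$ enters the estimates, so crude bounds suffice.

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
We may assume that $\eps$ is a power of $1/2$. Put $N=L+\log(1/\eps)$ and $g'=g/H-\eps/2$. Let $K$ be the projection of $P\cap\{g'\ge0\}$ to $\R^p$. Then $(P,g')$ is an instance over $K$, and $K$ is a nonempty rational polyhedron without integer points. Facet and vertex complexity are polynomially related~\cite[Theorem~10.2]{Schrijver86}. Hence $K$ has generators, and a description $a_i^\top y\le b_i$ with integer coefficients, in which each number has $N^{O(1)}$ bits.

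We select rows as in~\cite[Lemma~1]{BNrank}. Take an integer vector $r$ in the relative interior of $\rec(K)$, and keep the rows with $a_i^\top r=0$. Their normals vanish on $\rec(K)$. Thus the functions $s_i=b_i+1-a_i^\top y$ for these rows satisfy $1\le s_i\le B$ on $K$, with $\log B=N^{O(1)}$. If they were all positive at an integer point $z$, then $z$ would satisfy the kept rows, and $z+tr$ would be an integer point of $K$ for a large integer $t$. Hence $K$ is $B$-separated, and $\log\log(4B)=O(\log N)$.

The inequality $g'\le\eps/2$ is equivalent to $g\le\eps H$. Proposition~\ref{prop:linear} gives (a). Proposition~\ref{prop:halving} and~\eqref{eq:product} give (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
We may assume that $g$ is positive somewhere on $P$. If $P_I=\varnothing$, apply Theorem~\ref{thm:mixed} to the constant function $1$ with $\eps=1/2$. The last relaxation is empty, so it satisfies every inequality.

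If $P_I\ne\varnothing$, then $g$ is not constant, and $H<\infty$ because $\rec(P)=\rec(P_I)$. Cramer's rule and Hadamard's inequality give $H\le2^{O(L)}$. Apply Theorem~\ref{thm:mixed} with $\eps=1/(2\lceil H\rceil)$, so that $\log(1/\eps)=O(L)$. On the resulting relaxation $g\le1/2$. Every point that violates $g\le0$ now lies in the strip $0<g<1$, and one more cut finishes the proof.
\end{proof}

We next show that Theorem~\ref{thm:mixed}(a) is sharp. It suffices to treat $p=2$, since further integer variables can be fixed at zero. Regard $x_3$ as continuous in $T_1$. A split proof of $x_3\le\eps$ on $T_1$ scales to a proof of $x_3\le1/2$ on $T_H$ for $H=\lfloor1/(2\eps)\rfloor$. With $x_3$ integer, one more cut gives $x_3\le0$. By~\cite[Lemma~19]{CDDFG}, the length is therefore $\Omega(\log(1/\eps))$.

For the other term, Basu, Bonami, Cornu\'ejols, and Margot~\cite{BBCM} showed that one round of split cuts can close an arbitrarily small part of the gap. We need a version for longer proofs.

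\begin{proposition}\label{prop:lower}
With two integer variables and one continuous variable, deriving $g\le H/2$ can require $\Omega(\log L)$ split cuts.
\end{proposition}
\begin{proof}
For a large integer $N$, let $a=(1,a_2)$, where $a_2$ is a multiple of $2^{-N}$ with $|a_2-\sqrt2|\le2^{-N}$. Put
\[
P=\{(y,t)\in\R^2\times\R:a^\top y\ge2^{-N},\ \|y\|_\infty\le t\},\qquad g=1-t.
\]
Then $L=\Theta(N)$ and $0<H\le1$. Since $y=0$ is infeasible, $g\le0$ on $P_I$. Every relaxation in a split proof lies between $P_I\ne\varnothing$ and $P$, so its recession cone is $\{a^\top y\ge0,\ \|y\|_\infty\le t\}$.

Let $2^{-N/4}\le\delta\le2^{-\sqrt N}$. We claim that no strip contains
\[
D=\{y:\delta^4\le a^\top y\le\delta,\ \|y\|_\infty\le\delta\}.
\]
Suppose a strip with normal $\pi$ does. Since $D$ contains a disc of radius $\delta/5$, we have $\|\pi\|_2\le3/\delta$. From $|\pi_2^2-2\pi_1^2|\ge1$ we get $|\pi_2-\sqrt2\,\pi_1|\ge\delta/6$. Hence $|\pi^\top b|\ge\delta/7$ for $b=(-a_2,1)$. The two points $\delta^4e_1\pm\delta b/2$ lie in $D$. Since $|\delta^4\pi_1|\le3\delta^3<\delta^2/14$, the form $\pi^\top y$ has opposite signs at them, a contradiction.

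Suppose a relaxation contains $(\delta^4e_1,t)$. By its recession cone, it contains $D\times\{t+2\delta\}$. The next cut keeps some point of this set, so the next relaxation contains $(\delta e_1,t+4\delta)$. Start from $(2^{-N}e_1,2^{-N})\in P$, and use $\delta=2^{-N/4^j}$ for the $j$th cut. After $k\le\frac14\log N$ cuts, a point with $t\le(4k+1)2^{-\sqrt N}<1/2$ remains.
\end{proof}

\section{Constructing the cuts}\label{sec:construct}
The proof of Proposition~\ref{prop:halving} can be carried out with linear programming and lattice algorithms in dimension at most $p$. The point to check is that encoding lengths do not compound along the recursion.

\begin{proposition}\label{prop:construct}
Let $P$ be a polytope, let $\eps$ be a power of $1/2$, and put $N=L+\log(1/\eps)$. A split proof as in Theorem~\ref{thm:mixed}\textup{(b)} can be found in time $(2p)^{O(p)}N^{O(1)}$. Each of its cuts and strips has encoding length $N^{O(1)}$, with an exponent independent of $p$.
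\end{proposition}
\begin{proof}
In this proof, \emph{short} means of encoding length $N^{O(1)}$. Let $K$ be as in the proof of Theorem~\ref{thm:mixed}. It has a description by short integer inequalities. Hence $\Omega=K+(-\rho,\rho)^p$ has no integer point for $\rho=2^{-N^c}$, where $c$ is a sufficiently large absolute integer constant. Scale the facet normals of $\Omega$ to have $\ell_1$-norm $1/\rho$. The resulting slacks show that $K$ is $B$-separated by $\Omega$, with $\log B=N^{O(1)}$. The closure of $\Omega$ is a projection of an explicitly given polytope, so we can optimize over its sections by linear programming.

We follow the recursion of Proposition~\ref{prop:halving}, skipping empty sets. Consider a call in which $u$ is short. If $A=\{u=0\}$ meets $\Omega$, compute an ellipsoid that approximates $\Omega\cap A$ within a factor $(2p)^{O(1)}$~\cite[Section~4.6]{GLS}. Kannan's shortest vector algorithm~\cite{Kannan} finds a direction of least lattice width for this ellipsoid. It is a flat direction for $\Omega\cap A$ if we enlarge $w$ to $(2p)^{O(1)}$, which does not affect the length bound. The functions $\alpha$, $\beta$, and $\xi$, in either case of that proof, are obtained from linear programming duals. All of these are short, and they depend only on $u$ and the input.

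We verify that $u$ is short at every depth. The recursion continues only if some $y\in K$ has $\alpha(y)\le16$. Since $\alpha\ge0$ on $y+(-\rho,\rho)^p$, the gradient $\hat v_{d+1}$ of $w\alpha$ then has $\ell_1$-norm at most $16w/\rho$. The reduced integer vectors $v_i$ consequently have $\ell_1$-norm at most $16pw/\rho$. The integers $k_i$ are values of $v_i^\top y$ on the polytope $K$, so they are short as well.

In Lemma~\ref{lem:strips}, $\delta_0$ is found by linear programming. The numbers $\lambda_j$ and $\delta_j/\delta_0$ are powers of two not exceeding $\Lambda+4B^2$. Eliminating $s$ from~\eqref{eq:D} leaves $O(p^2)$ short inequalities. Kannan's algorithm finds an integer point of this polytope, or shows that there is none, in time $(2p)^{O(p)}N^{O(1)}$. Thus every strip is short.

Each cut has the form $g''\le0$, where $g''$ is the height function of an instance over a subset of a strip. It arises from $g'$ through $O(p)$ nested operations, each of which subtracts a short affine function or divides by a short positive number. Here we combine the constant shifts along the layers into one operation. We also use that the numbers $t$ in Lemma~\ref{lem:slices} are powers of $1-1/(8m^2)$ with exponent at most $23m^2$. Hence every cut is short. Finally, each choice between the alternatives of Lemma~\ref{lem:segment} is made by linear programming over the current relaxation. The number of these choices and the number of rows are both at most $(2p)^{O(p)}N^{O(1)}$.
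\end{proof}

For a pure-integer polytope we can take $N=O(L)$. The second proof in Theorem~\ref{thm:pure} is therefore found in time $(2n)^{O(n)}L^{O(1)}$.

\section*{AI use disclosure}
This manuscript, including its proofs, was produced by an AI system (Claude).

\end{document}
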